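# Full Structural Flexibility of S'MoRE under All Positive Gates, at Depth-Independent Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** S'MoRE routes each token through a tree of low-rank experts. Its main theorem states that, for a suitable MLP nonlinearity and suitable parameters, all Γ routing trees give different outputs. That theorem drops the gate weights, which the model uses on every edge and which can make different trees collide. We remove this restriction, working in exact arithmetic with per-expert biases. Let $f$ be the largest fanout. We construct a model of width $2f$ whose output determines the tree for every token and every choice of gates in $(0,1]$. Its nonlinearity is a single squared-ReLU MLP that does not depend on the depth $L$. With $s>f\ge2$ experts and fanout $f$ in every layer, and $L\ge3$, no nonlinearity allows a smaller width. Plain GELU, SiLU or tanh also suffices, at a larger width that is still independent of $L$. ReLU does not. For fixed $s>f\ge2$ and gates that may be arbitrarily small, the least size per layer with ReLU MLPs is $\Theta(f^{L/2})$.

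## 1 Introduction

Low-rank adapters (Hu et al., 2022) make fine-tuning cheap, and mixtures of such adapters let different tokens use different parameters. S'MoRE (Zeng et al., 2025) also lets the router decide how the selected experts are connected. With $s_\ell$ experts and fanout $f_\ell$ on level $\ell$, the router chooses among

$$\Gamma=\prod_{\ell=0}^{L-1}\binom{s_\ell}{f_\ell}^{F_{\ell+1}},\qquad F_\ell=\prod_{i=\ell}^{L-1}f_i,\quad F_L=1,$$

trees. Theorem 3.4 of Zeng et al. (Theorem 4.4 in the first arXiv version) shows that some MLP nonlinearity and some parameters give these trees Γ distinct outputs. They call this count the *structural flexibility*.

The count cannot be raised, since there are only Γ trees. The theorem, however, concerns a simplified model in which all gates equal 1, and its conclusion need not survive when the gates are restored. Suppose that three experts output 1, 2 and 4, and two are selected. The unweighted sums 3, 5 and 6 are distinct. With positive gates that sum to one, the pair $\{1,4\}$ can reproduce every output of both other pairs.

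Can the output identify the tree whatever the gates are? There are two obstacles. First, as a gate tends to zero, trees that differ only below that gate have converging outputs. A continuous nonlinearity therefore cannot round its input to one of finitely many codes. Second, we cannot afford to store the gates. Normalized gates have $F_0-1$ degrees of freedom, so a continuous injective encoding of them needs width at least $F_0-1$. This is exponential in $L$ when all fanouts are at least 2.

**Proposed work.** We represent each subtree by a *ray*. The direction of the ray encodes the subtree. All gates inside the subtree are absorbed into the position along the ray, which tends to the origin when any of them vanishes. Two Hankel determinants turn a gated sum of rays into the ray of the parent, so the width does not grow with depth. We also prove a matching lower bound on the width and determine how the size depends on the activation. Table 1 summarizes the results.

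**Table 1.** Separating all Γ trees, with $s>f\ge2$ in every layer and $L\ge3$.

| Result | Gates | Nonlinearity | Size per layer |
|---|---|---|---|
| Zeng et al. | all equal to 1 | some MLP | MLP size not specified |
| Theorem 4.2 | all of $(0,1]$ | squared-ReLU MLP | width $2f$, with $3s+\mathrm{poly}(f)$ units |
| Theorem 4.3 | all of $(0,1]$ | any function | width at least $2f$ |
| Theorem 4.4 | all of $(0,1]$ | plain GELU, SiLU, tanh | width independent of $L$ |
| Theorem 4.5 | all of $(0,1]$, or all normalized | ReLU MLPs | $\Theta(f^{L/2})$ for fixed $s,f$ |

## 2 Related Work

**Structured mixtures of experts.** The closest work is that of Zeng et al. (2025), who view propagation along the routing tree as color refinement, following Xu et al. (2019). DAG-MoE (Feng et al., 2026) extends structural aggregation to directed acyclic graphs and proves an encoding result under the assumption of an injective aggregator. Boix-Adserà and Rigollet (2025) relate the number of expert combinations in a flat mixture to approximation power.

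**Injective aggregation.** For unweighted graphs with discrete labels, a single feature and an analytic non-polynomial activation match color refinement (Amir et al., 2023; Bravo et al., 2024). Amir et al. also treat weighted sums. They embed measures with $n$ atoms in $\mathbb R^d$ using $2n(d+1)+1$ neurons, or $2n+1$ neurons when the alphabet is countable. This handles one gated layer. From the second layer on, the atoms vary continuously with the gates below them, and iterating the theorem gives width exponential in $L$. Our constructions avoid this growth. Amir et al. and Khalife and Basu (2023) prove limitations of piecewise linear and piecewise polynomial activations for infinite alphabets or unbounded degrees. In our setting the label set and the fanout are fixed, and ReLU is separated from its own square.

**Tools.** The moment curve and the Hankel factorization come from Prony's method. The topological step in Theorem 4.3 is the van Kampen–Flores argument for joins of three-point sets (see Matoušek, 2003). Theorem 4.4 uses the known idea of forming products from finite differences of an activation (Leshno et al., 1993; Lin et al., 2017). We need these products to vanish exactly when a factor does, and to have small relative error.

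## 3 Preliminaries

**Routing trees.** Fix $1\le f_\ell\le s_\ell$ for $0\le\ell<L$, and put $f=\max_\ell f_\ell$ and $s=\max_\ell s_\ell$. We call the model *uniform* if $f_\ell=f$ and $s_\ell=s$ for all $\ell$.

Let $\mathcal T_0$ contain only the empty tree. A member of $\mathcal T_{\ell+1}$ is a family $\tau=\{(n,\tau_n)\}_{n\in S}$ with $S\subseteq[s_\ell]$, $|S|=f_\ell$ and $\tau_n\in\mathcal T_\ell$. Each pair $(n,\tau_n)$ is a node on *level* $\ell$ with *label* $n$. The numbers $\Gamma_\ell=|\mathcal T_\ell|$ satisfy $\Gamma_{\ell+1}=\binom{s_\ell}{f_\ell}\Gamma_\ell^{f_\ell}$, so $\Gamma_L=\Gamma$.

**Propagation.** A gate assignment $\alpha$ gives each node a number in $(0,1]$. It is *normalized* if the gates of each set of siblings sum to 1, as in the top-$k$ gate of Shazeer et al. (2017). For a token $x\in\mathbb R^d$, the model computes

$$x_{\ell+1}(\tau,\alpha)=\sum_{n\in S}\alpha_n\,\sigma\big(B_\ell^nA_\ell^nx+b_\ell^n+W_\ell\,x_\ell(\tau_n,\alpha)\big)\in\mathbb R^{d_{\ell+1}},\tag{1}$$

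where $W_0x_0=0$. We call $d_{\ell+1}$ the *width* and write Θ for the collection of all $A_\ell^n,B_\ell^n,b_\ell^n,W_\ell$. The map σ is an entrywise activation or an MLP.

*Remark.* The layer equation displayed by Zeng et al. has no bias $b_\ell^n$. Without one, all trees give the same output at $x=0$ under unit gates. A statement about all tokens therefore needs a bias, and we include it explicitly.

## 4 Structural Flexibility with Gates

### 4.1 Gated Flexibility

For fixed $x$ and Θ, each tree $\tau\in\mathcal T_L$ has an *output set* $\{x_L(\tau,\alpha)\}_\alpha$. Define $\mathrm{dist}_{\rm all}(x;\Theta)$ as the largest number of trees whose output sets are pairwise disjoint. Define $\mathrm{dist}_{\rm norm}(x;\Theta)$ in the same way, using only normalized gates. The quantity $\mathrm{dist}(x;\Theta)$ of Zeng et al. uses only $\alpha\equiv1$. Hence

$$\mathrm{dist}_{\rm all}\le\mathrm{dist}\le\Gamma,\qquad \mathrm{dist}_{\rm all}\le\mathrm{dist}_{\rm norm}\le\Gamma.\tag{2}$$

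If $\mathrm{dist}_{\rm all}=\Gamma$, then two different trees never collide, even when their gates are chosen separately and adversarially. This covers softmax gates with or without renormalization, as well as sigmoid gates.

### 4.2 Layer Design

Let $\gamma(\theta)=(1,\theta,\dots,\theta^{2f-1})$, with coordinates indexed from 0. For $m\in\mathbb R^{2f}$, put

$$D_0(m)=\det(m_{i+j})_{0\le i,j<f},\qquad D_1(m)=\det(m_{i+j+1})_{0\le i,j<f}.$$

If $m$ is a positive combination of $f$ distinct points $\gamma(\theta_k)$, then $D_1/D_0=\prod_k\theta_k$, whatever the coefficients are. We use this ratio as the code of the parent. Clearing its denominator gives a polynomial map into a ray. The expert's label enters through the bias, as a shift along the first basis vector $e_0$.

**Proposition 4.1.** *There is an MLP $\sigma^\star:\mathbb R^{2f}\to\mathbb R^{2f}$, depending only on $s$ and $f$, with activation $t\mapsto\max(t,0)^2$ and $3s+\mathrm{poly}(f)$ hidden units, that has the following property. Let $n\in[s]$ and $m=\sum_{k=1}^fa_k\gamma(\theta_k)$, where the $\theta_k$ are distinct, $a_k>0$ and $\sum_ka_k\le1$. Then $D_0(m)>0$ and*

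$$\sigma^\star(2n\,e_0+m)=D_0(m)^{2f-1}\,\gamma\Big(n+\prod_{k=1}^f\theta_k\Big).$$

### 4.3 Model Capacity

We now state the results. All proofs are in Appendix A.

**Theorem 4.2 (full flexibility under all gates).** *For any $L$, $s_\ell$ and $f_\ell$, take $\sigma=\sigma^\star$ and $d_1=\dots=d_L=2f$. There exists $\Theta'$ such that*

$$\min_x\ \mathrm{dist}_{\rm all}(x;\Theta')=\prod_{\ell=0}^{L-1}\binom{s_\ell}{f_\ell}^{F_{\ell+1}}.$$

By (2), this implies the conclusion of Theorem 3.4 of Zeng et al. Larger widths are covered by padding with zeros. Apart from the shared network $\sigma^\star$, the construction uses at most $4f^2+2fs$ nonzero parameters per layer.

**Theorem 4.3 (the width is optimal).** *Let each layer use an arbitrary function as its nonlinearity, and fix any Θ and $x$. Suppose that $\Gamma_\ell>f_\ell3^{f_\ell}$ for some $\ell<L$. If $\mathrm{dist}_{\rm all}(x;\Theta)=\Gamma$, then $d_{\ell+1}\ge2f_\ell$. If $\mathrm{dist}_{\rm norm}(x;\Theta)=\Gamma$, then $d_{\ell+1}\ge2f_\ell-1$.*

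In a uniform model with $s>f\ge2$, we have $\Gamma_2\ge(f+1)^{f+1}>f3^f$. For $L\ge3$, the least possible width is therefore exactly $2f$. Restricting to normalized gates saves at most one coordinate. For example, top-2 routing over four experts needs width exactly 4 to handle all gates, at every depth $L\ge3$.

A depth-independent width is also possible without an MLP.

**Theorem 4.4 (plain smooth activations).** *Let $\sigma:\mathbb R\to\mathbb R$ act entrywise. Suppose that on some open interval σ is $f$ times continuously differentiable and is not a polynomial of degree at most $f$. Let every width equal*

$$w=2(s+1)\sum_{k=0}^f\binom sk.$$

*Then for every $L$ there exists $\Theta'$ with $\min_x\mathrm{dist}_{\rm all}(x;\Theta')=\Gamma$.*

This applies to GELU, SiLU, tanh and softplus, and gives $w=110$ for $(s,f)=(4,2)$. Our constructions set $B_\ell^n=0$, but they can run alongside useful experts. Given any S'MoRE model with such an activation, append these $w$ coordinates and make each $W_\ell$ block diagonal. The original coordinates are unchanged, and $x_L$ now determines the tree.

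Finally we turn to ReLU. Here each layer may have its own ReLU MLP, of any depth and with an affine output map. Entrywise ReLU is the special case with one hidden unit per coordinate.

**Theorem 4.5 (ReLU needs exponential size).**

*(a) If each nonlinearity is a ReLU MLP with at most $H$ hidden units, then for all Θ and $x$,*

$$\mathrm{dist}_{\rm norm}(x;\Theta)\le\Big(2^{HL}\prod_{\ell=0}^{L-1}s_\ell\Big)^{d_L+1}.$$

*(b) Consider uniform models with $s>f\ge2$ and $L\ge2$. Say that such a model has size at most $h$ if every layer has width at most $h$ and a ReLU MLP with at most $h$ hidden units. There are constants $c,C>0$, depending only on $s$ and $f$, such that:*

- *if $\mathrm{dist}_{\rm norm}(x;\Theta)=\Gamma$ for even one token, then $h\ge c\,f^{L/2}$;*
- *some model of size at most $C f^{L/2}$ has $\mathrm{dist}_{\rm all}(x;\Theta)=\Gamma$ for every token.*

Zeng et al. choose widths that grow linearly in $L$ when the expert counts and ranks are fixed. With those widths and entrywise ReLU, part (a) allows only $2^{O(L^3)}$ trees with disjoint output sets. In a uniform model with $s>f\ge2$, there are $2^{\Theta(f^L)}$ trees in total.

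## 5 Conclusion

The full structural flexibility of S'MoRE can be attained for all gates in $(0,1]$ at once, with width $2f$ at any depth. This width is optimal for uniform models with $s>f\ge2$ and $L\ge3$. In those models, smooth activations and squared-ReLU MLPs need only constant size per layer, while ReLU MLPs need size $\Theta(f^{L/2})$.

Like the theorem they strengthen, our constructions are existence results in exact arithmetic, and they do not say which trees a trained router selects. We claim no numerical margin, since output sets can touch as gates vanish. The ReLU lower bound is asymptotic in $L$ and uses arbitrarily small gates.

## Appendix A Proofs

All constructions take $B_\ell^n=0$, so they hold for every token and for any expert ranks.

### A.1 Proof of Proposition 4.1

Let $V=(\theta_k^{\,i})_{0\le i<f,\,1\le k\le f}$, an invertible Vandermonde matrix. The two Hankel matrices equal $V\,\mathrm{diag}(a_k)V^\top$ and $V\,\mathrm{diag}(a_k\theta_k)V^\top$. Therefore

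$$D_0=(\det V)^2\prod_ka_k>0,\qquad D_1=D_0\prod_k\theta_k.$$

Coordinate $j$ of the required output is thus $D_0^{2f-1-j}(nD_0+D_1)^j$, a polynomial in $(n,m)$.

To recover $(n,m)$ from the input $u=2ne_0+m$, put $\psi(t)=\max(t,0)^2$ and

$$\chi(t)=2\psi(t)-4\psi(t-\tfrac12)+2\psi(t-1).$$

Then $\chi(t)=0$ for $t\le0$ and $\chi(t)=1$ for $t\ge1$. Since $u_0\in[2n,2n+1]$, we have $n=\sum_{k=1}^s\chi(u_0-2k+1)$ and $m=u-2ne_0$. Computing $n$ uses $3s$ units.

The identities $t^2=\psi(t)+\psi(-t)$ and $4pq=(p+q)^2-(p-q)^2$ give an exact product with four units. Taking $q=1$ carries a value through a hidden layer. Determinants have division-free arithmetic circuits of polynomial size (Berkowitz, 1984). The rest of the network therefore needs $\mathrm{poly}(f)$ units. ∎

### A.2 Proof of Theorem 4.2

Put $f_{-1}=0$. We maintain the following invariant. There are a constant $M_\ell>0$ and an injective map $\tau\mapsto Z(\tau)$ from $\mathcal T_\ell$ to the $f_{\ell-1}$-element subsets of $\mathbb R$ such that, for all gates,

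$$x_\ell(\tau,\alpha)=\sum_{\theta\in Z(\tau)}a_\theta\,\gamma(\theta),\qquad 0<a_\theta\le M_\ell.\tag{3}$$

The coefficients may depend on τ and α, but $Z(\tau)$ does not depend on α. For $\ell=0$ the sum is empty.

Assume (3) for ℓ, and write $g=f_{\ell-1}$. The monic polynomials $P_\tau(z)=\prod_{\theta\in Z(\tau)}(z-\theta)$ are distinct and finite in number. Choose a real $z$ at which their values are distinct. Then choose $c>0$ so that $|c(z-\theta)|<1/(2\cdot f!)$ for every θ in every $Z(\tau)$.

By the binomial theorem, there is a matrix $E$ with $E\gamma(\theta)=\gamma(c(z-\theta))$ for all θ. Set

$$W_\ell=\frac{E}{2fM_\ell}\quad(\ell\ge1),\qquad b_\ell^n=2n\,e_0+\frac1{2f}\sum_{j=1}^{f-g}\gamma(j).$$

At a node $(n,\tau)$ on level ℓ, the input of $\sigma^\star$ is $2ne_0+m$. Here $m$ is a positive combination, of total weight at most 1, of γ at $f$ distinct points. These are the $g$ points $c(z-\theta)\in(-\frac12,\frac12)$ for $\theta\in Z(\tau)$, together with $1,\dots,f-g$. By Proposition 4.1, the output is

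$$D_0(m)^{2f-1}\,\gamma(n+p_\tau),\qquad p_\tau=(f-g)!\,c^gP_\tau(z).$$

The scalar factor is positive. It is bounded because $m$ ranges over a bounded set.

The map $(n,\tau)\mapsto n+p_\tau$ is injective. For $\ell=0$ there is only one τ. For $\ell\ge1$ the numbers $p_\tau$ are distinct and lie in $(-\frac12,\frac12)$. Multiplying by the gates and summing gives (3) for $\ell+1$, with

$$Z\big(\{(n,\tau_n)\}_{n\in S}\big)=\{n+p_{\tau_n}:n\in S\}.$$

Finally, suppose that $x_L(\tau,\alpha)=x_L(\tau',\alpha')$. By (3), this is a linear relation among at most $2f$ vectors $\gamma(\theta)$, and any $2f$ distinct such vectors are independent. All coefficients on both sides are positive, so $Z(\tau)=Z(\tau')$. Hence $\tau=\tau'$. ∎

### A.3 Proof of Theorem 4.3

Write $g=f_\ell$ and $K=\Gamma_\ell$. Distinct members of $\mathcal T_{\ell+1}$ must have disjoint output sets. Otherwise we could place them at the same position in two otherwise identical trees, and those trees would collide.

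Fix normalized gates on each $\tau\in\mathcal T_\ell$. For $n\in[g]$, let $v_{n,\tau}$ be the output of the nonlinearity at the node $(n,\tau)$. For $\mathrm{dist}_{\rm all}$, put $D=d_{\ell+1}$. For $\mathrm{dist}_{\rm norm}$, replace $v_{n,\tau}$ by $(1,v_{n,\tau})$ and put $D=d_{\ell+1}+1$. In both cases, the $K^g$ cones

$$\Big\{\sum_{n=1}^ga_nv_{n,\tau_n}:\ a_n>0\Big\}\subseteq\mathbb R^D,\qquad(\tau_1,\dots,\tau_g)\in\mathcal T_\ell^{\,g},\tag{4}$$

are pairwise disjoint. In the first case, a common point could be scaled so that all coefficients are at most 1. In the second, it could be divided by its first coordinate. We show that $D\ge2g$.

*Step 1: excluding linear dependence.* Call a tuple $(\tau_1,\dots,\tau_g)$ *dependent* if the vectors $v_{n,\tau_n}$ are linearly dependent. Fix $n$ and all $\tau_j$ with $j\ne n$. Suppose that $v_{n,\tau}=\sum_{j\ne n}\mu_jv_{j,\tau_j}$. Then for small $\varepsilon>0$, the point

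$$\sum_{j\ne n}v_{j,\tau_j}=\varepsilon v_{n,\tau}+\sum_{j\ne n}(1-\varepsilon\mu_j)v_{j,\tau_j}$$

lies in the cone with $\tau_n=\tau$. The left side does not involve τ, so at most one τ has this property. Hence at most $gK^{g-1}$ tuples are dependent.

For each $n$ independently, choose three distinct members of $\mathcal T_\ell$ uniformly at random. Among the resulting $3^g$ tuples, the expected number of dependent ones is at most $3^gg/K<1$. Fix a choice with none, and call its vectors $v_{n,1},v_{n,2},v_{n,3}$.

*Step 2: finding a collision.* Let $X=\{\xi\in\mathbb R^3:\sum_i\xi_i=0\}$ and $\mu(\xi)=\xi-\mathrm{median}(\xi)\,(1,1,1)$. The map μ is continuous and odd, and it is nonzero on $X\setminus\{0\}$. Each $\mu(\xi)$ has at most one positive entry and at most one negative entry.

Suppose that $D\le2g-1$. The Borsuk–Ulam theorem states that every continuous odd map $S^{2g-1}\to\mathbb R^{2g-1}$ has a zero. Applied on the unit sphere of $X^g$, it gives a nontrivial relation

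$$\sum_{n=1}^g\sum_{i=1}^3\mu(\xi_n)_i\,v_{n,i}=0.$$

By Step 1, some index $n^*$ has two nonzero coefficients, and these have opposite signs.

Move the negative terms to the right side. For each $n$ with exactly one nonzero coefficient, add the corresponding vector to both sides. For each $n$ with none, add $v_{n,1}$ to both sides. Each side is now a positive combination with exactly one vector for each $n$, and the two sides use different subtrees at $n^*$. This contradicts the disjointness of the cones (4). ∎

### A.4 Proof of Theorem 4.4

The parameters depend on a small $\varepsilon>0$. Every $o(1)$ below refers to $\varepsilon\to0$ and is uniform over trees and gates.

For each level ℓ we construct an injective map $\theta_\ell:\mathcal T_\ell\to\mathbb R$, independent of ε, and a linear map $R_{\ell+1}:\mathbb R^w\to(\mathbb R^2)^s$. They will satisfy the following invariant. For $\tau=\{(n,\tau_n)\}_{n\in S}\in\mathcal T_{\ell+1}$, the blocks of $y=R_{\ell+1}x_{\ell+1}(\tau,\alpha)$ are

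$$y_n=0\quad(n\notin S),\qquad y_n=\rho_n\big(1,\ \theta_\ell(\tau_n)+o(1)\big)\quad(n\in S).\tag{5}$$

Here $\rho_n>0$, and $\rho_n$ is bounded above independently of the gates and of small ε. For $\ell=L-1$ and small ε, (5) determines $S$ and every $\tau_n$, which proves the theorem.

*Codes.* Consider a node $(n,\tau)$ on level ℓ, where $\tau=\{(j,\tau_j)\}_{j\in S}$. Put $g=|S|=f_{\ell-1}$ and $y=R_\ell x_\ell(\tau,\alpha)$. For $\ell=0$, take $g=0$, $S=\emptyset$ and $y=0$. Define

$$\theta_\ell(\tau)=\prod_{j\in S}\big(z_j-\theta_{\ell-1}(\tau_j)\big).$$

Different trees give different polynomials in $z\in\mathbb R^s$. Fix $z$ so that their values differ. Define the linear forms

$$\lambda_{j,1}=y_{j,1},\qquad\lambda_{j,2}=z_jy_{j,1}-y_{j,2}.$$

By induction they are bounded, and they vanish for $j\notin S$.

*Neurons.* Since $g\le f$, the derivative $\sigma^{(g)}$ is not constant on the given interval. Choose $\beta_0,\beta_1$ in the interval with $\kappa=\sigma^{(g)}(\beta_1)-\sigma^{(g)}(\beta_0)\ne0$.

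Index the $w$ coordinates by triples $(p,i,U)$, where $p\in\{0,\dots,s\}$, $i\in\{1,2\}$, and $U\subseteq[s]$ has at most $f$ elements. Choose $b_\ell^n$ and $W_\ell$ so that the pre-activations are

$$q_{p,i,U}=\beta_{\mathbf 1[p=n]}+\varepsilon\sum_{j\in U}\lambda_{j,i}.$$

The first term depends only on the label. The second is linear in $x_\ell$ and does not depend on the label, as (1) requires.

*Readout.* Put

$$Q_{p,i}=\sum_{V\subseteq[s],\,|V|=g}\ \sum_{U\subseteq V}(-1)^{g-|U|}\sigma(q_{p,i,U}).$$

For small ε, applying the fundamental theorem of calculus $g$ times shows that the inner sum equals

$$\varepsilon^g\prod_{j\in V}\lambda_{j,i}\int_{[0,1]^V}\sigma^{(g)}\Big(\beta_{\mathbf 1[p=n]}+\varepsilon\sum_{j\in V}t_j\lambda_{j,i}\Big)\,dt.$$

This is exactly zero unless $V=S$.

Let block $p$ of $R_{\ell+1}$ be the linear map that sends the activations to $(Q_{p,i}-Q_{0,i})_{i=1,2}/(\kappa\varepsilon^g)$. For $p\ne n$, the two terms coincide and the block is zero. For $p=n$, coordinate $i$ equals $(1+o(1))\prod_{j\in S}\lambda_{j,i}$.

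The first coordinate of block $n$ is therefore $(1+o(1))\prod_{j\in S}\rho_j$, which is positive and bounded. The ratio of the second coordinate to the first is $\theta_\ell(\tau)+o(1)$. Siblings have different labels and so occupy different blocks. Their gated sum satisfies (5). ∎

### A.5 Proof of Theorem 4.5: limits of ReLU

Fix Θ and $x$. The *pattern* of a ReLU MLP at an input is the set of hidden units with positive pre-activation. Each pattern determines an affine map that agrees with the MLP on all inputs having that pattern.

Number the $N=F_0$ leaves of a tree in depth-first order, visiting siblings by increasing label. Given $t\in(0,\infty)^N$, let $\pi_a$ be the sum of $t_i$ over the leaves of the subtree rooted at node $a$. For the output node, this sum is $\pi=\sum_it_i$. Give node $a$ the gate $\pi_a/\pi_{\mathrm{parent}(a)}$. These gates are normalized. We use weights in the region

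$$\mathcal K_\delta=\{t\in(0,\infty)^N:\ t_{i+1}<\delta t_i\text{ for all }i<N\}.$$

**Lemma A.1.** *For sufficiently small δ, the pattern at each node is constant on $\mathcal K_\delta$ and depends only on the labeled subtree rooted at that node. Moreover, on $\mathcal K_\delta$,*

$$\pi\cdot(1,x_L)=\sum_{i=1}^Nt_i\,\hat u_i,\qquad\hat u_i=(1,u_i)\in\mathbb R^{d_L+1},\tag{6}$$

*where $u_i$ depends only on the labels and patterns of the $L$ nodes on the path upward from leaf $i$.*

*Proof.* Let $q_a$ be the input of the nonlinearity at a node $a$ on level ℓ with label $n$. Put $c_a=B_\ell^nA_\ell^nx+b_\ell^n$. Together with the claim on patterns, we show by induction on ℓ that

$$\pi_a\,\sigma(q_a)=\sum_{i\text{ below }a}t_i\,u_{a,i},$$

where $u_{a,i}$ depends only on the labels and patterns from $i$ up to $a$.

By (1) and the induction hypothesis,

$$\pi_aq_a=\sum_{i\text{ below }a}t_i\,(c_a+W_\ell u_{a',i}).$$

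Here $a'$ is the child of $a$ above $i$, and the term with $W_\ell$ is absent when $a$ is a leaf.

Go through the hidden units at $a$ in feed-forward order. Once the states of the earlier units are fixed, $\pi_a$ times the next pre-activation is a linear form in $t$. For small δ, this form is either identically zero or has the sign of its first nonzero coefficient throughout $\mathcal K_\delta$. The coefficients and their order depend only on the labeled subtree at $a$. There are finitely many trees, nodes and units, so a single δ works for all of them.

With the pattern fixed, $\sigma(q_a)=Jq_a+v$ for a matrix $J$ and a vector $v$ determined by the pattern. We may therefore take $u_{a,i}=v+J(c_a+W_\ell u_{a',i})$. Summing over the nodes on level $L-1$ gives (6). ∎

Call $i$ a *pivot* if $\hat u_i\notin\mathrm{span}(\hat u_1,\dots,\hat u_{i-1})$. Let the pivots be $1=i_1<\dots<i_r$, so that $r\le d_L+1$. The *signature* of the tree is the list of vectors $(\hat u_{i_1},\dots,\hat u_{i_r})$.

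**Lemma A.2.** *Two trees with the same signature have a common output under normalized gates.*

*Proof.* We show that, for all small $\varepsilon>0$, some $t\in\mathcal K_\delta$ satisfies

$$\sum_it_i\hat u_i=\sum_{j=1}^r\varepsilon^{Nj}\hat u_{i_j}.\tag{7}$$

The right side depends only on the signature and on ε. By (6), dividing it by its first coordinate then gives a common output.

Put $i_{r+1}=N+1$. For $i_j\le i<i_{j+1}$, define $\nu_i=Nj+i-i_j$. These integers increase strictly with $i$.

For a non-pivot $i$, set $t_i=\varepsilon^{\nu_i}$ and write $\hat u_i=\sum_{j:\,i_j<i}c_{ij}\hat u_{i_j}$. For the pivots, set

$$t_{i_j}=\varepsilon^{Nj}-\sum_{\text{non-pivot }i>i_j}c_{ij}t_i=\varepsilon^{Nj}(1+O(\varepsilon)).$$

Then (7) holds, and $t_i=\varepsilon^{\nu_i}(1+O(\varepsilon))$ for every $i$. Hence $t\in\mathcal K_\delta$ for small ε. ∎

By Lemma A.2, $\mathrm{dist}_{\rm norm}$ is at most the number of signatures.

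*Part (a).* By Lemma A.1, the vectors $\hat u_i$ take at most $2^{HL}\prod_\ell s_\ell$ values over all trees. A signature is a nonempty list of at most $d_L+1$ distinct such vectors. Repeating its last entry encodes it injectively as a list of length exactly $d_L+1$. This gives the stated bound.

*Lower bound in part (b).* From here on, constants depend only on $s$ and $f$. Let $k\ge1$ be the least integer with $f^k\ge h$, so that $f^k\le fh$. If $L\le2k$, then $f^{L/2}\le fh$ and we are done.

Otherwise, record the number $r\le h+1$ of pivots together with the following data.

1. The labels and patterns of all nodes on the top $k$ levels. There are at most $2f^k$ such nodes, so this takes $O(h^2)$ bits.
2. For each pivot leaf, the position of its ancestor on level $L-k$, and the labels and patterns of its ancestors on levels $k,\dots,L-k-1$. This takes $O(h(1+L-2k))$ bits per pivot.
3. For each pivot leaf, the labeled subtree rooted at the node of its path on level $k-1$, and the position of the leaf in that subtree. The subtree has at most $f^k$ nodes, so this takes $O(h)$ bits per pivot.

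By Lemma A.1, item 3 determines the patterns on the lowest $k$ levels of each pivot's path. The record therefore determines the signature.

If $\mathrm{dist}_{\rm norm}=\Gamma$, then for a constant $C_1$,

$$h^2f^{L-2k-1}\le f^{L-1}\le\log_2\Gamma\le C_1h^2(1+L-2k).$$

Since $f\ge2$, this bounds $L-2k$ by a constant. Hence $f^{L/2}=O(f^k)=O(h)$. ∎

### A.6 Proof of Theorem 4.5: the ReLU construction

Let each bias write the one-hot vector $\mathbf 1_n\in\{0,1\}^s$ of its label into $s$ reserved coordinates. Let $W_\ell$ copy the used coordinates of $x_\ell$ to other positions. We pad all layers with zeros to a common width. The MLP at a node $(n,\tau)$ thus receives both $\mathbf 1_n$ and $x_\ell(\tau,\alpha)$.

The minimum and maximum of two numbers cost $O(1)$ ReLU units. All networks below have depth $O(1)$, so carrying values through hidden layers changes their size by a constant factor. Put $k=\lfloor L/2\rfloor$.

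*Levels below $k$: binary codes.* For $1\le\ell\le k$ and $\tau=\{(j,\tau_j)\}_{j\in S}\in\mathcal T_\ell$, we arrange that $x_\ell(\tau,\alpha)$ consists of $s$ blocks. Block $j$ is zero if $j\notin S$. Otherwise it equals $\rho_j(1,c(\tau_j))$, where $0<\rho_j\le1$ and $c$ is an injective binary code on $\mathcal T_{\ell-1}$ of length $m_{\ell-1}$. On level 0, the MLP outputs $\mathbf 1_n$. This gives the invariant for $\ell=1$, with $m_0=0$.

Given such an $x_\ell$, write $\rho_j=0$ for $j\notin S$ and compute

$$\rho=\max_{V\subseteq[s],\,|V|=f}\ \min_{j\in V}\rho_j=\min_{j\in S}\rho_j>0.$$

Taking the minimum of every coordinate with ρ turns $x_\ell$ into ρ times a binary vector. On $\{0,\rho\}$, the operations $\min$, $\max$ and $t\mapsto\rho-t$ act as AND, OR and NOT.

Let $c(\tau)$ be the indicator vector of $S$, followed by the codes $c(\tau_j)$ for $j\in S$ in increasing order. This code is injective and has length $m_\ell=s+fm_{\ell-1}=O(f^\ell)$. Each of its bits is a Boolean function of at most $2s$ input bits. Hence $O(f^\ell)$ units compute $\rho\,(1,c(\tau))$.

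If $\ell<k$, let output block $p$ be the coordinatewise minimum of this vector and the scalar $(\mathbf 1_n)_p$. This places the vector in block $n$ and zeros elsewhere. The gated sum then satisfies the invariant for $\ell+1$.

*Levels from $k$ on: concatenation.* At a node $(n,\tau)$, we first form a vector $z$ with entries in $[0,1]$ that determines τ regardless of the gates. On level $k$, compute $\rho\,(1,c(\tau))$ as above and take

$$z=\Big(\rho,\ \rho\sum_{i\ge1}2^{-i}c(\tau)_i\Big).$$

On a level $\ell>k$, take $z=x_\ell/f$, restricted to the used coordinates. In both cases the MLP outputs

$$\big(\mathbf 1_n,\ z,\ (n/s)z,\ \dots,\ (n/s)^{f-1}z\big).$$

This takes $O(1)$ units per coordinate of $z$, because

$$(n/s)^jz_i=\sum_{p=1}^s(p/s)^j\min\big(z_i,(\mathbf 1_n)_p\big).$$

The gated sum of $f$ such outputs has entries in $[0,f]$. Its first block reveals the selected labels $n$ and their gates $\alpha_n$. The other blocks form an invertible Vandermonde system for the $f$ vectors $\alpha_nz_n$. The sum therefore determines each $z_n$, and hence each child's subtree. This justifies the choice of $z$ on the next level and shows that $x_L$ determines the whole tree.

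At each of these levels, the number of used coordinates changes from $p$ to $s+fp$, starting from $p=2$. It thus stays $O(f^{L-k})$. All widths and unit counts are $O(f^k+f^{L-k})=O(f^{L/2})$. ∎
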